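\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Five Nodes, Six Lines: A Short Proof of the Insufficiency of Stationary Local Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider five storage nodes, any three (or any four) of which must recover a file. A failed node is repaired from two helpers while one other node may be unavailable. Ahmad and Wang proved that in this network no stationary rule for selecting helpers improves on blind selection, whereas a dynamic rule with a binary code does, and is optimal. This work gives a short proof of their full theorem. The code keeps five of the six rows and columns of one fixed $3\times3$ parity array, and both repair and reconstruction follow from the pigeonhole principle. The converse for stationary rules needs no case analysis. For general parameters, a coloring argument based on the same idea determines exactly when helper selection can improve the min-cut tradeoff, provided that at least two helpers are used. The case of one helper is settled separately.
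\end{abstract}

\section{Introduction}

\begin{table*}[t]
\caption{The two proofs for $(n,k,d,r)=(5,3,2,1)$ and $(5,4,2,1)$.}
\label{tab:compare}
\centering
\begin{tabular}{|p{2.8cm}||p{7cm}|p{6.2cm}|}
\hline
 & Ahmad and Wang \cite{AW} & This work\\
\hline\hline
Stationary converse & Four subcases on the values of the selection rule & Five nodes contain at most two disjoint pairs\\ \hline
Helpers & Chosen from a parent--child graph of past repairs & Two nodes holding parallel lines\\ \hline
Repair packets & Chosen in two steps by linear independence tests & Entries of a fixed array\\ \hline
Invariant & No triangle, and rank 3 or 4 for each pair of nodes according to the graph & The nodes hold distinct lines\\ \hline
Feasibility of repair & Dimension counts for sums and intersections of subspaces & Two nodes cannot hold three columns\\ \hline
\end{tabular}
\end{table*}

Regenerating codes \cite{Dimakis} trade the storage per node against the traffic needed to replace a failed node. Their classical analysis assumes \emph{blind helper selection} (BHS), under which repair must work from every set of $d$ helpers. Locally repairable codes \cite{Gopalan} prescribe the helpers instead. A prescription that depends only on the failed node and on the nodes currently unavailable is called \emph{stationary helper selection} (SHS). One that may also use the past is called \emph{dynamic helper selection} (DHS).

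The main theorem of Ahmad and Wang \cite{AW} is that the past can matter. For two five-node networks, they show that every SHS scheme has the same tradeoff as BHS, and they construct an optimal DHS scheme that is strictly better. Most of their effort goes into the code. They keep a graph of past repairs free of triangles, select each repair packet by rank conditions, and prove by induction that suitable packets always exist. We know of no other proof of this theorem.

{\bf Contribution~1:} We reprove the theorem, including optimality for all storage and bandwidth values and the explicit binary code. Each node holds a row or a column of a $3\times3$ array. A newcomer need not restore the line that was lost. It may take any line that no survivor holds, and one such line can always be rebuilt. Table~\ref{tab:compare} compares the two proofs.

{\bf Contribution~2:} The same paper asks for which parameters some scheme has a larger min-cut value than BHS, and answers the question in part. Replacing ``row or column'' by several colors gives short proofs of its conditions and closes the gap between them. As in \cite{AW}, the general result concerns min-cut values. We do not construct codes for all parameters.

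Sections~\ref{sec:problem} and~\ref{sec:ifg} give the model, the related constructions and the standard cut bounds. Section~\ref{sec:results} states the results. Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:general} and the Appendix treat Contribution~2 and are not needed for the main theorem. Section~\ref{sec:conclusion} concludes.

\section{Problem Statement}\label{sec:problem}

\subsection{The Network and Its Parameters}

We use the model of \cite{Dimakis,AW}.

{\bf Parameters $n$, $k$, $d$ and $r$:} A file is stored on $n$ nodes. At each time step one node $F$ fails, and a set $U$ of at most $r$ other nodes is unavailable. A \emph{newcomer} replaces $F$ by contacting $d$ \emph{helpers} outside $U\cup\{F\}$. Its content may differ from that of $F$. A code \emph{protects} the file if any $k$ nodes can recover it after every finite sequence of such steps. Throughout, $1\le k\le n-1$, $r\ge0$ and $1\le d\le n-1-r$.

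{\bf Parameters $\alpha$, $\beta$ and $\mathcal M$:} These are the storage per node, the amount sent by each helper, and the file size.

\subsection{Classes of Helper Selection Schemes}

{\bf DHS:} The helper set is a function of the present and all earlier pairs $(F,U)$. The word \emph{scheme} alone refers to this class.

{\bf SHS:} The helper set is a fixed function $D(F,U)$ of the present pair. We write $D(F,u)$ for $D(F,\{u\})$.

{\bf BHS:} The helper set is arbitrary, and the code must cope with the worst choice.

\subsection{Relation to Existing Constructions}

Our array is a product code \cite{Elias}. Storing its rows and columns, repairing one type from the other, and decoding from nodes of one type found by pigeonhole is the twin-code construction of Rashmi, Shah and Kumar \cite{Twin}. Ahmad and Wang \cite[Sec.~III]{AWcodes} use a code of this kind for $(n,k,d,r)=(6,3,2,1)$. In both works a newcomer restores the lost content, so each node keeps its type. With five nodes this repair rule fails: some type has at most two members, and one of them may be unavailable. The step added here is to let the newcomer change type. Other functional-repair codes with a small closed set of states appear in \cite{HP}.

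The role of triangles among helpers was identified in \cite{AW}. The initial placement there also consists of two rows and three columns of our array. Its repair rule, however, makes the newcomer linearly independent of each non-helper, and so leaves these six lines when one of the two initial rows fails first.

\section{Information Flow Graphs and Cut Bounds}\label{sec:ifg}

A history of repairs defines an \emph{information flow graph} (IFG) \cite{Dimakis}. Each initial node and each newcomer $v$ has its own storage edge $v_{\rm in}\to v_{\rm out}$ of capacity $\alpha$. A source $s$ has an edge of infinite capacity to $v_{\rm in}$ for each initial node $v$. If $u$ helps $v$, there is an edge $u_{\rm out}\to v_{\rm in}$ of capacity $\beta$. The $n$ nodes not yet replaced are \emph{active}. A \emph{data collector} $t$ receives edges of infinite capacity from the out-vertices of $k$ active nodes.

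Let $C_A(\alpha,\beta)$ be the least capacity of an $s$--$t$ cut over all IFGs of scheme $A$ and all collectors. This function is nondecreasing in each argument and homogeneous of degree one. A scheme is \emph{optimal} if it maximizes $C_A(\alpha,\beta)$ for all $(\alpha,\beta)$.

We use the same two background facts as \cite{AW}. The first is the cut-set bound \cite{ACLY,Dimakis}: a code that uses $A$ and protects a file of size $\mathcal M$ satisfies $\mathcal M\le C_A(\alpha,\beta)$. The second describes the baseline. Under BHS the least cut capacity is
\begin{equation}\label{eq:B}
B(\alpha,\beta)=\sum_{i=0}^{k-1}\min\bigl((d-i)^+\beta,\alpha\bigr),
\end{equation}
where $x^+=\max(x,0)$ \cite{Dimakis}, and linear codes over a large enough field protect a file of this size \cite{Wu}. Every IFG is an IFG of BHS, so $C_A\ge B$ for every $A$.

The following cut is standard \cite{Dimakis}.

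\begin{lemma}\label{lem:cut}
Suppose that an IFG of $A$ has $k$ active newcomers $v_1,\dots,v_k$, and that at least $z_i$ of them helped $v_i$. Then
\[
C_A(\alpha,\beta)\le\sum_{i=1}^k\min\bigl((d-z_i)\beta,\alpha\bigr).
\]
\end{lemma}

\begin{IEEEproof}
Attach $t$ to these nodes. For each $i$, delete either the storage edge of $v_i$ or all edges entering $v_i$ from outside the $k$ nodes, whichever costs less. Every $s$--$t$ path is cut at the first $v_i$ that it visits.
\end{IEEEproof}

\section{The Main Results}\label{sec:results}

The first two propositions form the main theorem of \cite{AW} (Propositions~1 and~2 there, made explicit in its Propositions~7 and~8).

\begin{proposition}\label{prop:shs}
Let $(n,d,r)=(5,2,1)$ and $k\in\{3,4\}$. For all $(\alpha,\beta)$, every SHS scheme $A$ satisfies
\[
C_A(\alpha,\beta)=B(\alpha,\beta)=\min(2\beta,\alpha)+\min(\beta,\alpha).
\]
\end{proposition}

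\begin{proposition}\label{prop:dhs}
Let $(n,d,r)=(5,2,1)$ and $k\in\{3,4\}$. Every scheme $A$ satisfies
\begin{equation}\label{eq:opt}
C_A(\alpha,\beta)\le2\min(2\beta,\alpha).
\end{equation}
One explicit DHS scheme attains equality for all $(\alpha,\beta)$, and it admits a binary linear code with $(\alpha,\beta,\mathcal M)=(2,1,4)$.
\end{proposition}

Thus, at $(\alpha,\beta)=(2,1)$, DHS protects four packets while SHS and BHS protect at most three. Since \eqref{eq:opt} forces $\alpha\ge\mathcal M/2$ and $\beta\ge\mathcal M/4$, the code minimizes storage and bandwidth at once.

Following \cite{AW}, call $(n,k,d,r)$ \emph{indifferent} if $C_A(\alpha,\beta)=B(\alpha,\beta)$ for all $A$, $\alpha$ and $\beta$. Put
\[
m=n-d-r,\quad c=\Bigl\lceil\frac{n-r}{m}\Bigr\rceil,\quad q=\min(k,d+1).
\]

\begin{proposition}\label{prop:general}
(a) If $k\le c$ or $m=1$, then $(n,k,d,r)$ is indifferent.

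(b) If $q>\lceil n/m\rceil$, then $C_A(d,1)>B(d,1)$ for some SHS scheme $A$.

(c) If $q>c$, then $C_A(d,1)>B(d,1)$ for some DHS scheme $A$.
\end{proposition}

\begin{proposition}\label{prop:one}
Let $d=1$ and $g=\lfloor n/(r+2)\rfloor$. If $k\le\lceil n/g\rceil$, then $(n,k,1,r)$ is indifferent. Otherwise some SHS scheme protects a larger file than BHS at $\alpha=\beta=1$.
\end{proposition}

If $d\ge2$ and $m\ge2$, then $c=1+\lceil d/m\rceil\le d$, so $k>c$ implies $q>c$. Parts (a) and (c) therefore give the following.

\begin{corollary}\label{cor:all}
For $d\ge2$, the parameters $(n,k,d,r)$ are indifferent if and only if $k\le c$ or $m=1$.
\end{corollary}

The case $k\le c$ of (a), together with (b), is \cite[Prop.~3]{AW} in the min-cut form proved there. The statements above also contain \cite[Props.~4--6]{AW}, which treat $r=0$ and $r=1$, $d\le2$, in min-cut form. The four values left undecided in \cite[Cor.~1]{AW} are $(7,3,3,1)$, $(9,3,4,1)$, $(7,4,4,1)$ and $(11,3,5,1)$. By Corollary~\ref{cor:all}, none of them is indifferent.

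\section{Why Stationary Helper Selection Is Insufficient}\label{sec:main}

Here $(n,d,r)=(5,2,1)$. It suffices to apply Lemma~\ref{lem:cut} with $k=3$. Indeed, given three active newcomers, fail a fourth node while the fifth is unavailable. Its newcomer takes both helpers from the three and adds zero to the bound.

\subsection{Proof of Proposition~\ref{prop:shs}}

Fix a stationary rule $D$. Say that $x$ \emph{can help} $y$ if $x\in D(y,w)$ for some $w$. Call a pair of nodes \emph{unlinked} if neither can help the other.

At least three nodes can help any given node: take one of its helper pairs, and then make a member of that pair unavailable. So each node lies in at most one unlinked pair. The unlinked pairs are therefore disjoint, and there are at most two of them. Choose distinct nodes $z$ and $u$ such that every unlinked pair contains $z$ or $u$. The pair $D(z,u)$ contains neither, so it is not unlinked. Hence we can write
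\[
D(z,u)=\{x,y\},\qquad x\in D(y,w)\ \text{ for some } w.
\]

Now fail $x$, then fail $y$ with $w$ unavailable, and then fail $z$ with $u$ unavailable. The three newcomers have at least $0$, $1$ and $2$ helpers among themselves. Lemma~\ref{lem:cut} gives $C_A\le\min(2\beta,\alpha)+\min(\beta,\alpha)=B$, and $C_A\ge B$ always holds. \hfill\IEEEQED

\subsection{Proof of Proposition~\ref{prop:dhs}}

{\bf The code:} Arrange the four binary packets of the file in the array
\[
\begin{pmatrix}
X_1 & X_2 & X_1+X_2\\
X_3 & X_4 & X_3+X_4\\
X_1+X_3 & X_2+X_4 & X_1+X_2+X_3+X_4
\end{pmatrix}.
\]
A \emph{line} is a row or a column. Each line sums to zero, so any two of its entries determine it, and it fits in $\alpha=2$ packets. We start with, and maintain, the condition
\begin{center}
\emph{the five nodes hold five distinct lines.}
\end{center}
Among any three nodes, two then hold parallel lines.

{\bf Reconstruction:} Two parallel lines add up to the third. Any three nodes therefore determine the array.

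{\bf Repair:} At least three of the four survivors are available. Take as helpers two available nodes that hold parallel lines, say rows; the other case is symmetric. There are only two other survivors, so some column is held by no survivor. Each helper sends its entry in that column, which is $\beta=1$ packet. The newcomer now holds that column, and the five lines are again distinct.

Break all ties by smallest index. Then the assignment of lines to nodes, and hence the choice of helpers, depends only on the history of pairs $(F,U)$. This defines a DHS scheme $A^*$ that protects $\mathcal M=4$ packets.

{\bf Optimality:} The cut-set bound gives $C_{A^*}(2,1)\ge4$. For any $(\alpha,\beta)$, put $\lambda=\min(\beta,\alpha/2)$. Then
\[
C_{A^*}(\alpha,\beta)\ge C_{A^*}(2\lambda,\lambda)\ge4\lambda=2\min(2\beta,\alpha).
\]
For the upper bound we argue as in \cite{AW}. Under any scheme, fail each node once. The last newcomer and its two helpers are active newcomers. Lemma~\ref{lem:cut} with $(z_1,z_2,z_3)=(0,0,2)$ gives \eqref{eq:opt}. \hfill\IEEEQED

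\section{When Does Helper Selection Improve on BHS?}\label{sec:general}

This section proves Proposition~\ref{prop:general}.

\subsection{The Converse: Part (a)}

If $m=1$, any set of $d$ helpers can be forced by making the other $r$ survivors unavailable. Every scheme then has the same IFGs as BHS.

For $k\le c$ we use the argument of \cite[Lemma~2]{AW} in greedy form. Keep $r$ fixed nodes unavailable and fail the other $n-r$ once each. Each newcomer uses all but $m-1$ of the nodes available to it. Select the youngest newcomer, remove it together with the older newcomers that did not help it, and repeat on the remaining newcomers. Each round removes at most $m$ nodes, so at least $c$ are selected. Each selected node was helped by all older selected nodes. Applying Lemma~\ref{lem:cut} to $k$ of them, with $z_i=i-1$, gives $C_A\le B$. \hfill\IEEEQED

\subsection{Achievability: Parts (b) and (c)}

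In Section~\ref{sec:main}, a newcomer never has the same type as its helpers. This property alone raises the min-cut value.

\begin{lemma}\label{lem:color}
Suppose that the storage nodes of every IFG of $A$ can be colored with fewer than $q$ colors so that no newcomer has the color of one of its helpers. Then $C_A(d,1)\ge B(d,1)+1$.
\end{lemma}

\begin{IEEEproof}
Take a cut of finite capacity. Order the storage nodes from oldest to youngest, with the initial nodes in any order. At least $k$ of them have their out-vertex on the side of $t$. Let $v_1,\dots,v_k$ be the first $k$ such nodes, and let $z_i$ count the helpers of $v_i$ among them ($z_i=0$ for an initial node).

If the in-vertex of $v_i$ is on the side of $s$, as it must be for an initial node, its storage edge contributes $d$ to the cut. Otherwise its other $d-z_i$ helpers contribute $1$ each, because they are older than $v_i$ and so have their out-vertices on the side of $s$. The capacity is thus at least $\sum_i(d-z_i)$.

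Always $z_i\le\min(i-1,d)$, and equality for all $i$ would make this sum $B(d,1)$. But two of $v_1,\dots,v_q$ share a color. If $v_j$ is the later one, then $z_j<j-1=\min(j-1,d)$.
\end{IEEEproof}

{\bf Fixed colors, for (b):} Split the $n$ nodes into $\lceil n/m\rceil$ color classes of size at most $m$. A newcomer keeps the color of the failed node and contacts the first $d$ available nodes of other colors. There are at least $n-m-r=d$ of these. This rule, a variant of the family scheme of \cite{AW}, is stationary, and Lemma~\ref{lem:color} applies.

{\bf Changing colors, for (c):} Use $c$ colors, assigned arbitrarily at the start. At each repair consider the first $n-r-1$ available nodes. Since $n-r-1<cm$, some color occurs at most $m-1$ times among them. The newcomer takes that color and contacts $d$ available nodes of other colors. There are at least $(n-r-1)-(m-1)=d$ of these, so Lemma~\ref{lem:color} applies again. \hfill\IEEEQED

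\section{Conclusion}\label{sec:conclusion}

For $(n,k,d,r)=(5,3,2,1)$ and $(5,4,2,1)$, the advantage of dynamic helper selection comes from letting a node switch between rows and columns of one parity array. An optimal scheme can choose its helpers from one bit of state per node, namely the type of its line. For general parameters with $d\ge2$, switching colors improves the min-cut value of BHS whenever any scheme can. We have not determined the optimal tradeoff curve for general parameters.

\appendices
\section{Proof of Proposition~\ref{prop:one}}

Here $B=\min(\alpha,\beta)$, and $g\ge1$ because $n\ge r+2$. Both directions extend the treatment of $r=1$ in \cite[App.~B]{AW}.

Suppose that $k>\lceil n/g\rceil$. Split the nodes into $g$ groups whose sizes differ by at most one. Each size lies between $r+2$ and $k-1$. Every node of group $j$ stores $X_1+a_jX_2$, where $a_1,\dots,a_g$ are distinct elements of a finite field. A newcomer copies the first available member of its group. Any $k$ nodes meet two groups and recover $(X_1,X_2)$. Hence $\mathcal M=2>B(1,1)$.

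Suppose that $k\le\lceil n/g\rceil$, and fix any scheme $A$. Fail every node once. The \emph{root} of a newcomer is the oldest newcomer in the chain formed by itself, its helper, the helper of that node, and so on. Group the active nodes by their roots. From now on each newcomer joins the group of its helper, so no group is created or revived.

If a nonempty group has at most $r+1$ members, fail them one at a time, each time with the remaining members unavailable. This empties the group. Repeat until every nonempty group has at least $r+2$ members. At most $g$ groups remain, so one has at least $\lceil n/g\rceil\ge k$ members. Attach $t$ to $k$ of them. Every $s$--$t$ path uses both the single edge entering their root and its storage edge. Hence $C_A\le\min(\alpha,\beta)=B$. \hfill\IEEEQED

\end{document}
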